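# Three Operator Splitting on Quadratic Assignment: Convergence Can Fail and Cannot Be Decided

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Three Operator Splitting method (TOS) on the doubly stochastic relaxation of the quadratic assignment problem. Yurtsever, Mangalick and Sra (2021) ran it with step-size $1/L$ and two splittings of the Birkhoff polytope, and observed locally linear convergence across QAPLIB. We ask whether one can tell from the data when this happens. First, we give an explicit instance of size 49, strongly convex on the polytope, on which TOS with one of the splittings fails from almost every initial point, including the barycenter and every floating-point matrix. With the other splitting, TOS can fail on an open set. Second, we prove that with either splitting TOS exactly simulates recurrent ReLU networks. Consequently, there is a single instance for which it is undecidable whether TOS converges from a given rational initial point. The results extend to every step-size $c/L$ with rational $c\in(0,1]$.

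## 1 Introduction

This paper concerns the relaxed quadratic assignment problem (QAP)

$$\min_{X\in\mathcal B_n}\quad f(X):=\operatorname{trace}(AXB^\top X^\top),\tag{1}$$

where $\mathcal B_n$ is the Birkhoff polytope of doubly stochastic matrices. Finding a stationary point of (1) is the main step in the relax-and-round method of Vogelstein et al. (2015). Yurtsever et al. (2021) do this by applying TOS (Davis and Yin, 2017) to one of two decompositions $\mathcal B_n=\mathcal G\cap\mathcal H$:

- **Split 1:** $\mathcal G$ consists of the row-stochastic matrices and $\mathcal H$ of the column-stochastic matrices.
- **Split 2:** $\mathcal G=[0,1]^{n\times n}$ and $\mathcal H=\{X: X\mathbf 1=X^\top\mathbf 1=\mathbf 1\}$.

Their theory uses a step-size that shrinks with the horizon. Their experiments use $1/L$, where $L$ is the smoothness constant of $f$. They report locally linear convergence and leave its explanation open.

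One might hope for a convergence theorem based on the Kronecker structure of $f$ and the geometry of $\mathcal B_n$, or at least for a criterion that recognizes the convergent runs. We therefore ask: *given $A$, $B$ and the initial point, can one tell whether TOS will converge?*

**Contributions.** The answer is no, even if the step-size is reduced by an arbitrary rational factor.

▷ We prove that TOS can fail from almost every initial point with Split 2, and from an open set of initial points with Split 1 (Theorem 1).

▷ We prove that TOS on (1), with either split, simulates recurrent ReLU networks exactly and with constant slowdown (Theorem 2).

▷ We deduce that convergence is undecidable on one fixed instance. Even among linearly convergent runs, the time to reach a fixed accuracy has no computable bound (Theorem 3).

By contrast, the Frank–Wolfe method, the baseline in those experiments, reaches accuracy $\epsilon$ on every instance in $\mathcal O(1/\epsilon^2)$ iterations with explicit constants (Lacoste-Julien, 2016).

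### 1.1 Related Works

The constant-step analyses of nonconvex TOS by Liu and Yin (2019), Bian and Zhang (2021) and Alcantara et al. (2024) require one proximal term to be smooth. Atenas and Solodov (2026) remove smoothness for locally Lipschitz terms, using vanishing step-sizes. None of these results covers (1) with step-size $1/L$.

Zhang and Luo (2020) observe numerically that a linearized augmented Lagrangian method can oscillate on nonconvex problems with box and affine constraints. Goujaud et al. (2023) search for cycles of TOS on monotone inclusions, and Xu and Wang (2026) construct a periodic orbit of three-block ADMM. These works exhibit particular nonconvergent behavior. Our results rule out every computable convergence criterion, already within the class (1). We are not aware of an earlier proof that TOS can fail on (1) at step-size $1/L$, or that its convergence is undecidable.

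Recurrent networks with piecewise linear units simulate Turing machines (Siegelmann and Sontag, 1991), and their stability is undecidable (Blondel et al., 2001). Bishop et al. (2023) write ADMM as such a network; we need an embedding in the opposite direction. The obstacle is that a Hessian supplies only symmetric weights, and a short step makes them small.

The closest precedent is Šíma et al. (2000), who show that symmetric analog Hopfield networks become universal when given an *external* clock. We borrow their idea of gating a symmetric network with stronger clock signals. In our construction TOS generates the clock itself, from the known rotation of Douglas–Rachford iterates between two subspaces (Bauschke et al., 2014).

**Notation.** $\mathbf 1_S$ is the indicator vector of $S$, and $J=\mathbf 1\mathbf 1^\top$. We write $\|A\|$ for the spectral norm. Inner products, distances and projections use the Frobenius norm. The maps $(\cdot)_+$ and $\operatorname{clip}$ project entrywise onto $[0,\infty)$ and $[0,1]$. A *sum matrix* has the form $a\mathbf 1^\top+\mathbf 1b^\top$. Sum matrices form the orthogonal complement of the matrices with zero row and column sums.

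## 2 Basic Setup: Success and Failure

All our instances are symmetric, so $\nabla f(X)=2AXB$ and $L=2\|A\|\|B\|$. Throughout, we fix a rational $c\in(0,1]$ and set $\gamma=c/L$. From $y_1\in\mathbb R^{n\times n}$, TOS iterates, in exact arithmetic,

$$z_t=\operatorname{proj}_{\mathcal G}(y_t),\qquad x_t=\operatorname{proj}_{\mathcal H}\big(2z_t-y_t-\gamma\nabla f(z_t)\big),\qquad y_{t+1}=y_t-z_t+x_t.\tag{2}$$

Positive scaling of $A$ or $B$ does not change (2). Hence every rational instance below can be made integral.

For $z\in\mathcal G$, we add the infeasibility and nonstationarity errors of Yurtsever et al. (2021), omitting their normalizations:

$$\operatorname{err}(z):=\operatorname{dist}(z,\mathcal H)+\Big|\max_{X\in\mathcal B_n}\langle\nabla f(z),z-X\rangle\Big|.$$

This function is continuous and vanishes exactly at the stationary points of (1).

**Definition 1.** TOS *succeeds* from $y_1$ if $\operatorname{err}(z_t)\to0$, and *fails* otherwise.

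If $y_t$ converges, then TOS succeeds. Indeed, in the limit $x=z$, the matrix $y-z$ is normal to $\mathcal G$ at $z$, and $z-y-\gamma\nabla f(z)$ is normal to $\mathcal H$ at $z$.

## 3 Failure of TOS on Large Sets of Initial Points

**Theorem 1.** *For every rational $c\in(0,1]$, the following hold.*

*(i) There is a symmetric integer instance, with $f$ strongly convex on $\mathcal B_n$, on which TOS with Split 2 fails from almost every $y_1\in\mathbb R^{n\times n}$ and from almost every $y_1\in\mathcal B_n$. It also fails from $J/n$ and from every matrix with dyadic rational entries. For $c=1$, one can take $n=49$ and*

$$A=48I+e_1\mathbf 1^\top+\mathbf 1e_1^\top-J,\qquad B=I-\psi\mathbf 1^\top-\mathbf 1\psi^\top,\qquad \psi=\mathbf 1_{\{1,\dots,9\}}.$$

*(ii) There is a symmetric integer instance on which TOS with Split 1 fails from a nonempty open set of initial points.*

*Proof sketch.* For (i), near the unique stationary point, a partial row sum of $y_t$ obeys a linear recurrence with both roots outside the unit disk. A successful run must therefore hit the equilibrium value exactly. This alone is not enough, because projections can collapse open sets. However, in the displayed example the equilibrium value is $-320/261$, and TOS never introduces the prime 3 into a denominator. Part (ii) uses a stable periodic orbit. The proofs are in Appendices B and E. ∎

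**Remark 1.** In (i), the negative curvature comes entirely from directions leaving the affine hull of $\mathcal B_n$, so reformulating the objective would remove it. In all our other instances, $A$ and $B$ have zero row sums, so $f$ is already constant in the directions normal to that hull.

## 4 Universality of TOS

**Definition 2.** Let $M\in\mathbb Q^{k\times k}$. An orbit $a_{i+1}=(Ma_i)_+$, $i\ge0$, is *proper* if each $a_i$ lies in $[0,1]^k$ and either is zero or has an entry equal to 1.

Every bounded nonnegative orbit of a ReLU network, with or without biases, becomes proper after rescaling and appending a constant coordinate.

**Theorem 2.** *Fix either split and $M\in\mathbb Q^{k\times k}$. There are symmetric integer matrices $A,B$ with zero row sums, an integer $m\ge1$, a rational $\epsilon_0>0$, a piecewise affine map $\operatorname{Enc}$ with rational coefficients, and a linear map $\operatorname{Dec}$ with the following properties. For every proper orbit, TOS started at $y_1=\operatorname{Enc}(a_0)$ satisfies*

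$$\operatorname{Dec}(z_{im})=a_i\qquad\text{for all } i\ge1.$$

*Moreover:*

*(i) If the orbit never reaches zero, then $z_t$ does not converge, and $\operatorname{dist}(z_t,\mathcal H)\ge\epsilon_0$ for all $t$.*

*(ii) If the orbit reaches zero, then $z_t$ converges R-linearly to a stationary point.*

*Proof sketch.* We confine $z_t$ to a block diagonal pattern. Its $2\times2$ blocks act as neurons with weak symmetric couplings. On one large block, the relevant faces of $\mathcal G$ and $\mathcal H$ meet at a small angle, and the infeasibility behaves as a damped oscillator. One neuron kicks this oscillator once per period, which sustains an exactly periodic clock.

The clock opens three registers in turn. A register is erased at the moment it is read, so the backward influence forced by symmetry has no effect. If the registers become empty, a further neuron stops the clock. The proof is in Appendices C and D. ∎

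**Theorem 3.** *Fix either split. There are a symmetric integer instance of (1) and $\epsilon_0>0$ for which each of the following properties of a rational initial point $y_1$ is undecidable:*

*(a) TOS succeeds;*

*(b) $z_t$ converges;*

*(c) $\operatorname{err}(z_t)\le\epsilon$ for some $t$, where $\epsilon\in(0,\epsilon_0)$ is fixed.*

*Furthermore, no computable function of $y_1$ bounds the first time in (c) over all rational initial points from which TOS converges R-linearly to a stationary point.*

**Remark 2.** Three comments clarify the scope of these results.

1. TOS can be chaotic. Take $a=(1,\,x,\,(2x-1)_+)$ and let $M$ have rows $(1,0,0)$, $(0,2,-2)$, $(-1,4,-4)$. Then a linear functional of $z_{im}$ follows the tent map.
2. The initial points in Theorems 1(ii), 2 and 3 are not doubly stochastic. The instances are large, and $\epsilon_0$ is small.
3. There is no conflict with the guarantees of Yurtsever et al. (2021), which concern averaged errors under a horizon-dependent step-size.

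## 5 Conclusions

The convergence observed on QAPLIB does not follow from the structure of (1). At any step-size $c/L$ considered here, TOS can fail on large sets of initial points, and no algorithm recognizes all the runs that succeed. Three questions remain open:

(i) Does undecidability persist when $y_1=J/n$ and the input is $(A,B)$?

(ii) Can Split 1 also fail from almost every initial point?

(iii) Does TOS succeed with high probability on natural random instances?

## Appendix A. Preliminaries

Both constructions involve the polynomial

$$\Psi(\zeta)=\zeta^2-(2-2\kappa+\mu)\zeta+(1-\kappa+\mu).$$

**Lemma 1.** *If $0<\kappa<1$ and $\mu>\kappa$, both roots of $\Psi$ have modulus greater than 1.*

*Proof.* Their product exceeds 1, which settles the nonreal case. Real roots are positive, since their sum is positive. They lie on the same side of 1 because $\Psi(1)=\kappa>0$. ∎

**Lemma 2 (Resonance).** *Let $P\ge7$ be odd, $\kappa_0=2-2\cos(2\pi/P)$ and $\Gamma>0$. There are rationals $\kappa\in(\kappa_0,2\kappa_0)$ and $\mu\in(0,\kappa)$ such that both roots of $\Psi$ have modulus less than 1, and*

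$$\Xi_{t+1}=(1-\kappa+\mu)\Xi_t-\kappa D_t+\mathbb 1\{P\mid t\},\qquad D_{t+1}=D_t+\Xi_{t+1}$$

*has a rational $P$-periodic solution satisfying*

$$\Xi_t\ne0\ \text{ for all }t,\qquad \Xi_{-1}>\Gamma,\qquad \Xi_t<\Xi_{-1}-\Gamma\ \text{ for }t\not\equiv-1\pmod P.$$

*Proof.* If $\Psi$ does not vanish at any $P$th root of unity, the periodic solution is unique. Fourier expansion gives

$$\Xi_t=\frac1P\sum_{\zeta^P=1}\frac{\zeta^t(\zeta-1)}{\Psi(\zeta)}.$$

Take $\kappa=(1+\vartheta)\kappa_0$ and $\mu=\kappa-\vartheta(1-\kappa_0)$ with small $\vartheta>0$. Then

$$\Psi(\zeta)=\zeta^2-(2-\kappa_0)\zeta+1+\vartheta(\zeta-1+\kappa_0).$$

Its roots are nonreal, with product $1-\vartheta(1-\kappa_0)<1$. At $\zeta=e^{\pm2\pi\mathrm i/P}$ we have $\Psi(\zeta)=\vartheta(\zeta-1)/\zeta$. The other Fourier terms remain bounded as $\vartheta\to0$, so

$$\Xi_t=\frac{2}{P\vartheta}\cos\frac{2\pi(t+1)}P+\mathcal O(1).$$

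The cosine never vanishes because $P$ is odd. Thus all the required inequalities hold for small $\vartheta$. They are strict, so they survive a perturbation to rational $(\kappa,\mu)$. The unique periodic solution is then rational. ∎

## Appendix B. Proof of Theorem 1(i)

**The instance.** Choose an odd prime $\ell$ dividing neither the numerator nor the denominator of $c$. Let $p=\ell^2$, $n=r^2$ and $q=n-p$, where $r>\ell$ is not divisible by $\ell$ and is large enough that

$$c\,q(p-1)>p(\ell r+p-1).\tag{3}$$

For $c=1$, $\ell=3$ and $r=7$, this reads $320>261$. Put $\psi=\mathbf 1_{\{1,\dots,p\}}$, $\bar\psi=\mathbf 1-\psi$, and

$$A=(n-1)I+e_1\mathbf 1^\top+\mathbf 1e_1^\top-J,\qquad B=I-\psi\mathbf 1^\top-\mathbf 1\psi^\top.$$

The matrix $A$ is the direct sum of the scalar $n$ and the Laplacian of the complete graph on $n-1$ vertices, so $\|A\|=n$. The eigenvalues of $B$ are $1$ and $1-p\pm\ell r$. Hence

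$$2\gamma=\frac{c}{n(\ell r+p-1)}.$$

If $Y$ has zero row and column sums, then $f(Y)=(n-1)\|Y\|_F^2$. So $f$ is strongly convex on $\mathcal B_n$.

Let $X^\star$ have first row $\psi^\top/p$ and all other rows $(\mathbf 1-\psi/p)^\top/(n-1)$. Modulo sum matrices,

$$\nabla f(X^\star)\equiv2(n-1)X^\star-2n\,e_1\psi^\top\equiv2n(1-1/p)\,e_1\bar\psi^\top.\tag{4}$$

The last matrix vanishes on the support $\mathcal E$ of $X^\star$ and is positive elsewhere. Thus $X^\star$ is the unique stationary point.

**A successful run identifies the support.** Suppose TOS succeeds. By compactness of $\mathcal G$, we have $z_t\to X^\star$. The entries of $X^\star$ on $\mathcal E$ lie in $(0,1)$, so eventually $y_t=z_t$ and $x_t=z_{t+1}$ on $\mathcal E$. Each column has at most one entry outside $\mathcal E$, and $x_t\in\mathcal H$. Hence $x_t\to X^\star$.

The matrix $2z_t-y_t-\gamma\nabla f(z_t)-x_t$ is a sum matrix. By (4),

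$$y_t-z_t+2\gamma n(1-1/p)\,e_1\bar\psi^\top$$

is therefore within $o(1)$ of a sum matrix. It eventually vanishes on the first column and second row, and these entries determine a sum matrix linearly. So it tends to zero. In particular, $z_t$ eventually vanishes outside $\mathcal E$, and

$$o_t:=e_1^\top y_t\bar\psi\ \longrightarrow\ o^\star:=-\frac{2\gamma nq(p-1)}p=-\frac{c\,q(p-1)}{p(\ell r+p-1)}.$$

**The limit must be attained.** For large $t$, let $\Delta_t=e_1^\top x_t\bar\psi=o_{t+1}-o_t$. Set $v=ne_1-\mathbf 1$, $w=n\psi-p\mathbf 1$ and $H=vw^\top$. The matrix $H$ is orthogonal to sum matrices and equals $-(n-1)p$ outside $\mathcal E$. Also, $Av=n(n-1)e_1$ and $Bw=w-pq\mathbf 1$. Since $z_{t+1}$ is the restriction of $x_t$ to $\mathcal E$,

$$\begin{aligned}
\langle H,x_t\rangle&=nq-n^2\Delta_t,\\
\langle H,z_{t+1}\rangle&=nq-n^2\Delta_t+(n-1)p\,\Delta_t,\\
\langle H,y_{t+1}-z_{t+1}\rangle&=-(n-1)p\,o_{t+1},\\
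\langle H,\nabla f(z_{t+1})\rangle&=-2n(n-1)q(p-1)(1-\Delta_t).
\end{aligned}$$

Pairing the update for $x_{t+1}$ with $H$ gives

$$\Delta_{t+1}=(1-\kappa+\mu)\Delta_t-\kappa(o_{t+1}-o^\star),\qquad \kappa=\frac{(n-1)p}{n^2},\quad \mu=\frac{2\gamma(n-1)q(p-1)}n.$$

So $o_t-o^\star$ obeys the recurrence with characteristic polynomial $\Psi$. Inequality (3) says that $\mu>\kappa$. By Lemma 1, convergence forces $o_t=o^\star$ for all large $t$.

**The limit is almost never attained.** Let $\mathbb Z_{(\ell)}$ be the ring of rationals with denominator prime to $\ell$. It contains $2\gamma$ and $1/n$, and hence the coefficients of $\operatorname{proj}_{\mathcal H}$. It is closed under clipping. Thus (2) preserves matrices over $\mathbb Z_{(\ell)}$.

However, $o^\star$ has $\ell$-adic valuation $-2$. So $o_t\ne o^\star$ for every $t$ and every initial point over $\mathbb Z_{(\ell)}$, and TOS fails from all such points. They include $J/n$ and all dyadic matrices.

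These points are dense in $\mathbb R^{n\times n}$. They are also dense in $\mathcal B_n$, as dyadic convex combinations of permutation matrices show. For each $t$, the map $y_1\mapsto o_t$ is piecewise affine, so $\{y_1:o_t=o^\star\}$ is a finite union of polyhedra. By density, each polyhedron has empty interior, and its intersection with $\mathcal B_n$ has empty interior relative to $\mathcal B_n$. Both are therefore null sets. A countable union over $t$ contains all successful initial points. ∎

## Appendix C. The Key Lemma

We embed the following system into TOS. Its state is $(s,d)$, where $s=(s_0,\dots,s_N)$. The *neurons* $s_1,\dots,s_N$ lie in $[0,1]$, and the *oscillator* consists of the reals $\xi:=s_0$ and $d$:

$$\begin{aligned}
s_j^+&=\operatorname{clip}\big(s_j+(Ws)_j\big),\qquad 1\le j\le N,\\
\xi^+&=(1-\kappa)\xi-\kappa d+g\,(Ws)_0,\qquad d^+=d+\xi^+.
\end{aligned}\tag{5}$$

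Call $W$ *admissible* if it is rational and symmetric and, for every $j$,

$$\sum_k\sqrt{|W_{jk}|}\le\rho:=\sqrt c/4000.$$

It matters that $\rho$ does not depend on $N$.

**Lemma 3.** *Fix a split, $N$, and a rational $\kappa\in(0,1/4)$. There are a rational $g\in[1/8,1]$, a number $\delta_0>0$ and an affine map $s\mapsto Z(s)$ with the following properties.*

*For each admissible $W$, there are symmetric rational $A,B$ with zero row sums such that every trajectory $(s^t,d^t)_{t\ge0}$ of (5) with $|\xi^t|,|d^t|\le\delta_0$ is reproduced by a run of TOS: $z_t=Z(s^t)$ for $t\ge1$. In this run, $y_{t+1}$ is a fixed continuous piecewise affine function of $(s^t,d^t)$ with rational coefficients, for all $t\ge0$.*

*Each neuron is an entry of $Z(s)$, and $\operatorname{dist}(Z(s),\mathcal H)$ is at least a positive constant times $|\xi|$.*

*Proof.* **Step 1: the pattern.** Partition the indices into a block $O$, $N$ cells of four indices each, and a padding set $T$ with $|T|\ge|O|$. Divide the rows of $O$ into halves $O_+,O_-$. Divide its columns into $S,V_+,V_-$, with $|S|$ positive and even and $|V_+|=|V_-|$. Choose the sizes so that

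$$\kappa=\frac{|S|}{|S|+|V_+|}\ \ \text{(Split 1)},\qquad\qquad V_\pm=\emptyset,\quad\kappa=\frac{|S|}n\ \ \text{(Split 2)}.$$

Pick positive rationals $\lambda,\lambda'$ with $\lambda^2|O|$ and $\lambda'^2|S|$ in $[1/4,1/2]$. Put $h=\lambda\lambda'|O||S|$ and $g_0=4\lambda\lambda'h\in[1/4,1]$. Let $g=(1-\kappa)g_0$ for Split 1 and $g=g_0$ for Split 2.

The matrix $Z=Z(s)$ is block diagonal. It is the identity on $T$. On cell $j$ it is

$$\begin{pmatrix}1-s_j&s_j\\ s_j&1-s_j\end{pmatrix}\oplus I_2.$$

On $O\times O$, its entries are

$$\frac1{|O|}\pm\frac\xi h\ \text{ on }O_\pm\times S,\qquad \frac2{|O|}\mp\frac{\xi|S|}{h|V_+|}\ \text{ on }O_\pm\times V_\pm,\qquad 0\ \text{ on }O_\pm\times V_\mp.$$

We call the first $2\times2$ block of a cell its *pair*. The diagonal positions in the identity blocks are *unit entries*. Positions outside $O\times O$, the pairs and the unit entries are *outer entries*.

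For small $\xi$, we have $Z\in\mathcal G$ and $\|Z\|\le2$. The column sums on $V_\pm$ (Split 1), or the row sums on $O$ (Split 2), differ from 1 by a fixed nonzero multiple of $\xi$. This gives the distance bound.

**Step 2: the instance.** Let $\varphi=\mathbf 1_{O_+}-\mathbf 1_{O_-}$ and $\chi=\mathbf 1_{V_+}-\mathbf 1_{V_-}$. Define

$$u_0=\lambda\varphi,\qquad v_0=\lambda'\Big(\mathbf 1_S-\tfrac{|S|}{|T|}\mathbf 1_T\Big),\qquad u_j=\tfrac12(1,-1,1,-1),\qquad v_j=\tfrac12(-1,1,1,-1),$$

where $u_j,v_j$ are supported on cell $j$ for $j\ge1$. Each of the two families is orthogonal and consists of zero-sum vectors of norm at most 1. Direct calculation gives

$$u_j^\top Zv_k=s_j\,\mathbb 1\{j=k\},\qquad u_j^\top Z\chi=2\lambda|V_+|\,\mathbb 1\{j=0\}.\tag{6}$$

Let $r_{jk}=2\sqrt{|W_{jk}|/c}$. Choose symmetric rationals $\alpha_{jk}\in[r_{jk},2r_{jk}]$, except that $\alpha_{00}=1/1000\ge r_{00}$. Set $\beta_{jk}=4W_{jk}/(c\alpha_{jk})$, or zero if $W_{jk}=0$. Then $|\beta_{jk}|\le r_{jk}$. Fix a positive rational $\beta'$ with $\beta'\|\chi\|^2\le1/2000$, and put

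$$A_1=\sum_{j,k}\alpha_{jk}u_ju_k^\top,\qquad B_1=\sum_{j,k}\beta_{jk}v_jv_k^\top+\beta'\chi\chi^\top.$$

Bounding $\|\alpha\|$ and $\|\beta\|$ by absolute row sums gives $\|A_1\|\le1/500$ and $\|B_1\|\le1/1000$. Below we use only that both are at most $1/500$.

Let $K$ be block diagonal, equal to zero on $O$ and to the orthogonal projector onto zero-sum vectors on $T$. On each cell, let it be half the orthogonal projector onto $\{(a,a,b,b'):2a+b+b'=0\}$. Define

$$A=K+A_1,\qquad B=-(K+B_1).$$

Both matrices have zero row sums. They act as $\pm I$ on zero-sum vectors supported on $T$, and have norm less than 1 on the orthogonal complement. Hence $L=2$ and $\gamma=c/2$.

**Step 3: the gradient.** Since $KZ=ZK=K$,

$$F:=-\gamma\nabla f(Z)=c\,(K^2+KB_1+A_1K+A_1ZB_1).$$

The entries of $K^2$ are $1/16$ on pairs, at least $3/16$ on unit entries, zero on $O\times O$, and nonpositive elsewhere. The other three terms change each entry of $F$ by less than $c/200$.

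The vectors $Ku_j$ and $Kv_j$ vanish outside the last two indices of the cells, and $K\chi=0$. So $KB_1$ and $A_1K$ vanish on the pairs and on $O\times O$.

Put $\theta=\frac c{32}(\mathbf 1-\mathbf 1_O)$, $\Theta=\theta\mathbf 1^\top+\mathbf 1\theta^\top$ and $\tilde F=F-\Theta$. With $U=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$ and $b_1=2c\alpha_{00}\beta'\lambda|V_+|$, equation (6) yields

$$\begin{aligned}
\tilde F&=(Ws)_j\,U&&\text{on pair }j,\\
\tilde F&=4\lambda\lambda'(Ws)_0\,\varphi\mathbf 1_S^\top+b_1\varphi\chi^\top&&\text{on }O\times O,\\
\tilde F&>0&&\text{on unit entries},\\
\tilde F&<-c/50&&\text{on outer entries}.
\end{aligned}\tag{7}$$

All smallness requirements on $\delta_0$ below are independent of $W$.

**Step 4: Split 2.** Let $\mathcal N$ be the orthogonal projector onto sum matrices, so that $\operatorname{proj}_{\mathcal H}(Y)=Y-\mathcal N(Y-J/n)$. We have $\mathcal NF=0$ and $\mathcal N(Z-J/n)=\xi Q$, where $Q=(\kappa/h)\varphi\mathbf 1^\top$.

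Say that $y$ *represents* $(s,d)$ if

$$\operatorname{clip}(y)=Z(s),\qquad \mathcal N(y-J/n)=-\Theta-(d-\xi)Q.$$

For such a matrix, (2) gives

$$y^+=Z(s)+\tilde F-(\xi+d)Q.\tag{8}$$

On $O_\pm\times S$, this equals $1/|O|\pm\xi^+/h$. By (7), for small $\delta_0$ we get $\operatorname{clip}(y^+)=Z(s^+)$. Moreover,

$$\mathcal N(y^+-J/n)=-\Theta-dQ=-\Theta-(d^+-\xi^+)Q.$$

So the right side of (8) represents $(s^+,d^+)$. Define $y_1$ by (8) at $(s^0,d^0)$ and apply induction.

**Step 5: Split 1.** Let $\Phi$ equal $\pm1$ on $O_\pm\times(S\cup V_\pm)$ and zero elsewhere. Let $\Omega$ be the indicator matrix of the outer entries together with $O_\pm\times V_\mp$. Put $b_2=\frac12\min\{b_1,c/50\}$ and

$$y(s,d)=Z(s)+\theta\mathbf 1^\top+\tau\Phi-b_2\Omega,\qquad \tau=\frac{\kappa d}{(1-\kappa)h}.$$

Projection onto a simplex subtracts a threshold and takes positive parts. If $|\tau|<b_2$, the row thresholds $\theta_i+\tau\varphi_i$ show that $\operatorname{proj}_{\mathcal G}(y)=Z(s)$.

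Adding a constant to a column does not affect $\operatorname{proj}_{\mathcal H}$. Hence

$$x=\operatorname{proj}_{\mathcal H}\big(Z+\tilde F-\tau\Phi+b_2\Omega\big).$$

The argument is at most $-b_2$ on the support of $\Omega$. For small $\delta_0$, (7) determines each column of $x$:

- A column through a pair has two relevant entries summing to 1. They project to $1-s_j^+$ and $s_j^+$.
- A column through a unit entry projects to the corresponding unit vector.
- A column in $V_\pm$ is constant on $O_\pm$, with value greater than $2/|O|$. It projects to $2/|O|$ there.
- A column in $S$ has positive entries $1/|O|\pm\Delta$ on $O_\pm$, which are unchanged. Here

$$\Delta=\frac\xi h+4\lambda\lambda'(Ws)_0-\tau=\frac{\xi^+}{(1-\kappa)h}.$$

All remaining entries of $x$ are zero. Since $|S|/|V_+|=\kappa/(1-\kappa)$, this says that $x=Z(s^+)+\kappa\Delta\Phi$. Therefore $y-Z(s)+x=y(s^+,d^+)$. Taking $y_1=y(s^1,d^1)$ completes the proof. ∎

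## Appendix D. Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

**Parameters.** Make the following rational choices, in order.

1. Choose $0<\eta\le\rho^2/4$.
2. Choose an odd $m\ge3$, and put $P=3m$ and $\nu=(1+\eta)^{1-m}$. Take $m$ large enough that $2k\sqrt{\nu\max_{i,j}|M_{ij}|}\le\rho/4$ and $\sqrt{2\kappa_0}\le\eta/8$, with $\kappa_0$ as in Lemma 2.
3. Put $N=P+3k+3$, and choose $0<\varepsilon\le\eta/8$ with $(N+1)\sqrt\varepsilon\le\rho/4$.
4. Take $\kappa,\mu,\Xi,D$ from Lemma 2 with $\Gamma=48/\varepsilon^2$, and $g,\delta_0$ from Lemma 3. Then $g\varepsilon^2\Gamma\ge6$.
5. Put $b_0=1-g\varepsilon^2\Xi_{-1}<0$, $p_j=(\varepsilon/4)^j$ and $\sigma=\varepsilon p_P/(6k)$.

Two further positive rationals, $\varepsilon'\le\varepsilon$ and $\delta$, will be fixed below.

**The network.** One neuron is held at 1 and has self-weight $\eta$. We measure all other variables in units of $\delta$, so their clipping interval becomes $[0,1/\delta]$. Denote this clipping by $[\,\cdot\,]$. A weight $\delta b$ to the constant neuron then supplies a bias $b$. We will take $\delta$ so small that these weights have total absolute value at most $\varepsilon$. This keeps the constant neuron at 1.

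The other neurons are a *trigger* $w_0$, *gates* $w_1,\dots,w_P$, three *registers* $R_r\in\mathbb R^k$ indexed modulo 3, and a *brake* $q$. Let $r(j)=\lfloor(j+1)/m\rfloor\bmod3$ and $w_{P+1}=0$. Consider

$$\begin{aligned}
\xi^+&=(1-\kappa+\mu)\xi-\kappa d+g\varepsilon w_0,\qquad d^+=d+\xi^+,\\
w_0^+&=\big[w_0+\varepsilon\xi+\varepsilon w_1+b_0-\varepsilon'q\big],\\
w_j^+&=\Big[w_j+\varepsilon(w_{j-1}+w_{j+1})-3p_j-\varepsilon\sum_{r\ne r(j)}\mathbf 1^\top R_r-\varepsilon'q\Big],\qquad 1\le j\le P,\\
R_r^+&=\Big[(1+\eta)R_r+\nu MR_{r-1}+\nu M^\top R_{r+1}-\varepsilon\Big(q+\sum_{j\ge1:\,r(j)\ne r}w_j\Big)\mathbf 1\Big],\\
q^+&=\Big[(1+\eta)q+\varepsilon\sigma\nu-\varepsilon\sum_r\mathbf 1^\top R_r-\varepsilon'\sum_{j=0}^Pw_j\Big].
\end{aligned}$$

This is (5) for a symmetric $W$ with $W_{00}=\mu/g\le\eta$. In each row, the diagonal entry contributes at most $\rho/2$ to the admissibility sum. The entries from $\nu M$ contribute at most $\rho/4$, as do all the remaining entries together. So $W$ is admissible.

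**The running phase.** Let $t_0=m\min\{i:a_i=0\}$, possibly infinite. We claim that at each time $t=im+l\le t_0$, with $0\le l<m$:

- (I1) $(\xi,d)=g\varepsilon(\Xi_t,D_t)$, $w_0=\mathbb 1\{P\mid t\}$ and $q=0$.
- (I2) The gate with $j\equiv t\pmod P$ satisfies $|w_j-p_j|\le p_P/2$. All other gates are zero.
- (I3) $R_{i\bmod3}=\sigma\nu(1+\eta)^la_i$. The other two registers are zero.

We use these conditions, with $w_P=p_P$, to define the state at time 0. Suppose they hold at some $t<t_0$. All register entries are then at most $\sigma$.

*Condition (I1).* The oscillator follows Lemma 2. If $t\equiv-1$, the argument of the trigger is exactly 1. Otherwise it is at most $2+\varepsilon w_1-6<0$. Some register entry is at least $\sigma\nu$, so $q^+=0$.

*Condition (I2).* For $j\equiv t+1$, we have $w_j=w_{j+1}=0$ and $\varepsilon p_{j-1}=4p_j$. Therefore

$$|w_j^+-p_j|\le\varepsilon p_P/2+\varepsilon k\sigma\le p_P/2.$$

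For every other gate, $w_{j-1}=0$, and the argument is at most $\frac32p_j+\frac32\varepsilon p_{j+1}-3p_j<0$.

*Condition (I3).* The first three terms of a register update total at most $3\sigma$ in each coordinate. The active gate subtracts at least $\varepsilon p_P/2\ge3\sigma$ from both registers other than $r=\lfloor(t+1)/m\rfloor\bmod3$, which sets them to zero. If $l<m-1$, register $r$ is the current one and is multiplied by $1+\eta$. If $l=m-1$, the current register equals $\sigma a_i$, and register $r$ becomes $(\nu M\sigma a_i)_+=\sigma\nu a_{i+1}$.

This proves the claim.

**The stopping phase.** Suppose $t_0<\infty$. From time $t_0$ on, the registers receive only nonpositive inputs and remain zero. Define

$$E_t=\max\{|\xi|,\sqrt\kappa\,|d|,w_0,\dots,w_P\}.$$

By (I1) and (I2), $E_t\le\bar E$ for $t\le t_0$, where $\bar E$ is independent of $a_0,\varepsilon',\delta$. The biases of the $w_j$ are negative and $\varepsilon,\sqrt\kappa\le\eta/8$, so the updates give

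$$E_{t+1}\le(1+\eta/2)E_t.$$

The brake grows faster. Choose $\varepsilon'$ so that

$$\varepsilon'(P+1)\bar E\sum_{i\ge0}\Big(\frac{1+\eta/2}{1+\eta}\Big)^i\le\frac{\varepsilon\sigma\nu}2.$$

Until the brake reaches $1/\delta$, unrolling its update yields

$$q^{t_0+l}\ge\tfrac12\varepsilon\sigma\nu(1+\eta)^{l-1},\qquad l\ge1.\tag{9}$$

The unforced oscillator is stable. So there is $C\ge1$ such that, started with $\max\{|\xi|,\sqrt\kappa|d|\}\le1$, it satisfies $|\xi|,|d|\le C$ at all times. Fix $l$ so large that

$$\tfrac12\varepsilon'\varepsilon\sigma\nu(1+\eta)^{l-1}\ge2CE^\star,\qquad E^\star:=\bar E(1+\eta/2)^l.$$

By (9), all $w_j$ vanish at time $t_0+l+1$. At that time $E_t\le2E^\star$ and $\varepsilon'q\ge2CE^\star$. By induction, from then on the oscillator is unforced, $|\xi|\le2CE^\star$, the brake is nondecreasing, and all $w_j$ stay zero. The brake reaches $1/\delta$ in finite time, and $(\xi,d)\to0$ R-linearly.

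**The choice of scale.** Our bounds on the oscillator hold at all times. The neurons are bounded up to time $t_0+l+1$, and at all times if $t_0=\infty$. None of these bounds depends on $a_0$ or $\delta$. Choose $\delta$ so small that the upper clipping level is not reached in this period, that $\delta|\xi|,\delta|d|\le\delta_0$ always, and that the condition on the bias weights holds.

Lemma 3 now supplies $A$, $B$ and $\operatorname{Enc}$. The map $\operatorname{Dec}$ reads the three registers from $z$, adds them, and divides by $\delta\sigma\nu$.

If $t_0=\infty$, then $\xi$ is periodic, nonconstant and never zero, which proves (i). Otherwise the state converges R-linearly. Hence so do $y_t$ and $z_t$, and the limit of $z_t$ is stationary by Section 2. This proves (ii). ∎

### D.2 Proof of Theorem 3

We use the following theorem of Minsky (1967): there is a two-counter machine for which halting from a given initial configuration is undecidable. In each nonhalting state, the machine either increments a counter, or tests a counter and decrements it if it is positive. The next state depends on the current state and the outcome of the test. We encode this machine as a ReLU network by a standard construction.

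Represent a nonhalting configuration by $(o,e,x_1,x_2)$. Here $o=1$, the vector $e$ indicates the state, and $x_i=2^{-n_i}$ encodes the counter value $n_i$. One machine step takes three ReLU layers.

1. Copy the input. For each state $j$ that tests counter $i$, also compute $b_j=(e_j+2x_i-2o)_+$. This equals 1 if that state is active and the counter is zero, and equals 0 otherwise. The indicator $I_\tau$ of each transition $\tau$ is now one of $e_j$, $b_j$ or $e_j-b_j$.
2. Output $o$, all $I_\tau$, and all $(r_{\tau i}x_i+2I_\tau-2o)_+$, where $r_{\tau i}\in\{\frac12,1,2\}$ is the factor that $\tau$ applies to $x_i$. The last expression equals $I_\tau r_{\tau i}x_i$. The next configuration is linear in these outputs.
3. Form that configuration, subtract the indicator of the halting state from every coordinate, and take positive parts.

Arrange the three layers in a block cyclic matrix $M$, and start with only the configuration block nonzero. The resulting orbit is proper, and it reaches zero exactly when the machine halts. By Theorem 2, each of (a), (b) and (c) holds for the rational matrix $\operatorname{Enc}(a_0)$ exactly when the machine halts.

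Finally, suppose there were a computable bound on the first time in (c) for the R-linearly convergent runs. We could run (2) in rational arithmetic up to that bound and check whether $\operatorname{dist}(z_t,\mathcal H)<\epsilon_0$ occurs. This would decide halting. ∎

## Appendix E. Proof of Theorem 1(ii)

**A stable clock.** Choose $\eta,P,\varepsilon,\kappa,\mu,\Xi,D$ as in Appendix D.1 for $M=0$, with $\varepsilon$ as small as needed below. Apply the Split 1 construction of Lemma 3 with three neurons: the constant neuron, $w$ and $w'$. Put $W_{00}=\mu/g$, and couple both $w$ and $w'$ to $\xi$ with weight $\varepsilon$. In units of a small $\delta$, give them biases $b_0+1$ and $b_0$, where $b_0=1-g\varepsilon^2\Xi_{-1}$.

We make one change. In the two terms of $B_1$ that couple the oscillator to $w'$, replace $v_0$ by

$$\tilde v=v_0-2\lambda'\Big(\mathbf 1_O-\tfrac{|O|}{|T|}\mathbf 1_T\Big).$$

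This changes $B_1$ by $\mathcal O(\sqrt{\varepsilon/(c\kappa_0)})$ in norm, so $\|B_1\|\le1/500$ still holds for small $\varepsilon$. Also, $K\tilde v=0$.

The rows of $Z$ sum to 1, so $u_0^\top Z\tilde v=u_0^\top Zv_0$, and the input to $w'$ is unchanged. On $S$ we have $\tilde v=-v_0$, so the effect of $w'$ on the oscillator changes sign. The additional term of $F$ on $O\times V_\pm$ is $\mathcal O(\delta)$ and is constant on the support of each column. It does not affect the projection. Thus Step 5 of Lemma 3 realizes

$$\begin{aligned}
\xi^+&=(1-\kappa+\mu)\xi-\kappa d+g\varepsilon(w-w'),&d^+&=d+\xi^+,\\
w^+&=[w+\varepsilon\xi+b_0+1],&w'^+&=[w'+\varepsilon\xi+b_0].
\end{aligned}$$

This system has the periodic orbit $(\xi,d)=g\varepsilon(\Xi_t,D_t)$, with $(w,w')=(2,1)$ when $P\mid t$ and $(0,0)$ otherwise. After a small perturbation of $(\xi,d)$, the two pulses occur at the same times and still differ by exactly 1. The perturbation therefore follows the stable unforced recurrence.

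**General perturbations.** Take the matrix $y$ on this orbit at a time $t\equiv-1\pmod P$. Consider all sufficiently nearby matrices satisfying two open conditions:

- $\operatorname{proj}_{\mathcal G}(y)$ is positive on the pairs of $w$ and $w'$.
- In each row of the constant neuron's pair, the off-diagonal entry of $y$ exceeds the diagonal entry by more than 1.

These matrices form a nonempty open set. While the deviation from the orbit is small, all strict inequalities in Step 5 persist. We check that it stays small on each part of the matrix.

On the support of $\Omega$, the unit entries and the constant neuron's pair, we have $x=z$. So $y$ does not change there.

On the other two pairs, both projections act affinely in the first step. The two rows of $K$ through a pair coincide, and $zK=K$. So $F$ on a pair is still a multiple of $U$ plus a matrix with equal rows. In the orthogonal basis $\mathbf 1\mathbf 1^\top$, $(1,-1)^\top\mathbf 1^\top$, $\mathbf 1(1,-1)$, $U$, one step of (2) sets the second and third components of $y$ to zero. The pair then has the form used in Step 5, up to a small additive constant, and follows the scalar update exactly.

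On the support within $O\times O$, both projections are affine. Their linear parts preserve the plane spanned by $\Phi$ and $\varphi\mathbf 1_S^\top$, and hence also its orthogonal complement. Up to column constants, $F$ lies in this plane, and $\xi=u_0^\top zv_0$ depends only on the component in the plane. That component follows the oscillator update. On the complement, (2) is the Douglas–Rachford map of two subspaces, which is nonexpansive.

Thus a sufficiently small deviation remains small forever, and $\xi$ approaches its periodic orbit. The difference between the total masses of the columns in $V_+$ and $V_-$ is a fixed nonzero multiple of $\xi$. Hence $\operatorname{dist}(z_t,\mathcal H)\not\to0$. ∎
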